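# Scale-free time-varying linear protocols for global regulated state synchronization of at most weakly unstable discrete-time agents with saturating actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical discrete-time linear agents with symmetric actuator saturation, on a fixed directed graph in which every agent is reachable from an exosystem. The agents share the time index and measure relative outputs, normalized by a local in-degree bound. We prove that a scale-free time-varying linear protocol for global regulated state synchronization exists if and only if the agents are stabilizable, detectable and have no eigenvalue outside the closed unit disk. The protocol needs no additional information exchange, no actuator measurement and no knowledge of the saturation levels. It is periodic when the unit-circle eigenvalues are roots of unity. For the scalar double integrator, the least period that gives global asymptotic stability is three. With additional information exchange and measured standard saturations, a periodic linear protocol exists for the whole class of agents and needs no common time index.

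## I. Introduction

Synchronization of multi-agent systems (MAS) is a basic task in vehicle coordination, formation control and sensor networks, see the books [1], [2]. A protocol is called *scale-free* if it is designed from the agent model alone and works for every network size and every admissible graph.

The closest results on global synchronization under actuator saturation fall into three groups.

1. Linear protocols without additional information exchange are known for single integrators on directed graphs [3], and for neutrally stable or double-integrator agents on undirected graphs [4].
2. Scale-free *nonlinear* protocols with additional information exchange are known for all at most weakly unstable agents, that is, agents with all eigenvalues in the closed unit disk [5].
3. Scale-free *linear* protocols are known in discrete time for neutrally stable agents [5]. Liu, Saberi and Stoorvogel [6] obtained them for double integrators, see also [7]. In continuous time, mixtures of these two classes are treated in [8]. All these protocols exchange internal variables and contain the saturated input $\sigma(u_i)$ in their dynamics.

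The limits of the third group reflect a difficulty that is present for one agent. In continuous time, saturated constant linear state feedback cannot globally stabilize a chain of three or more integrators [9], [10], and even one repeated oscillatory mode requires a delicate analysis [11]. General solutions use nonlinear feedback [12]. The recent linear time-varying design in [13] is semi-global.

This paper improves the main theorem of [6] in both the class of agents and the information used, by letting the gains depend on time.

- For the agents of [6], a protocol of period three works without additional exchange and without $\sigma(u_i)$ (Theorem 1).
- With the same reduced information, a time-varying linear protocol exists exactly for the stabilizable, detectable, at most weakly unstable agents (Theorem 2, the main result). It is periodic if the unit-circle eigenvalues are roots of unity, for instance for integrator chains of any length.
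- With the information and the saturation of [6], a periodic linear protocol exists for all these agents, and their schedules need not be aligned (Theorem 3).

The protocols of [6] are time-invariant and ours are not. Theorems 1 and 2 also need a common time index. Theorem 4 shows that some such price is unavoidable for double integrators under the reduced information: periods one and two fail, and no periodic protocol tolerates arbitrary offsets between the agents.

Several ingredients come from earlier work. Periodic compensation as a way around time-invariant limitations is classical [14]. Sampling relative information and then steering in open loop is used for unsaturated consensus in [15]. The sign patterns below are Prouhet's [16]. The observer in Theorem 3 is that of [6], and Theorem 4(ii) adapts the string-instability mechanism of [17]. The new step is to apply one stored number repeatedly, changing only its sign. The resulting cancellations survive any odd saturation and reduce the network to a cascade of saturated single integrators, up to an error that vanishes or is small.

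### Graphs

A weighted directed graph on the nodes $1,\dots,N$ has weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ indicates an edge from $j$ to $i$. The in-degree of node $i$ is $d_{\rm in}(i)=\sum_j a_{ij}$, and the Laplacian is $L=\operatorname{diag}\{d_{\rm in}(i)\}-[a_{ij}]$. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_j$ for the $j$th unit vector. Vector inequalities are entrywise.

## II. System description and problem formulation

The agents and the exosystem are

$$
\begin{aligned}
x_i(t+1)&=Ax_i(t)+B\sigma_i(u_i(t)), & y_i(t)&=Cx_i(t),\\
x_r(t+1)&=Ax_r(t), & y_r(t)&=Cx_r(t),
\end{aligned}\tag{1}
$$

where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $\sigma_i(v)=(\varphi_{i1}(v_1),\dots,\varphi_{im}(v_m))^{\mathsf T}$.

**Definition 1.** A function $\varphi:\mathbb R\to\mathbb R$ is *admissible* if it is odd and bounded and, for some $c_0\in(0,1]$,
$$c_0\min(s,1)\le\varphi(s)\le s\qquad\text{for all }s\ge0 .$$

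All $\varphi_{ij}$ are assumed admissible. This covers the standard saturation $\operatorname{sat}(s)=\operatorname{sgn}(s)\min(|s|,1)$ of [6], as well as symmetric saturations whose levels differ between agents and channels.

Let $\mathcal S$ be the nonempty set of agents that measure their output relative to $y_r$. Put $\iota_i=1$ for $i\in\mathcal S$ and $\iota_i=0$ otherwise. Given local bounds $\bar D_{\rm in}(i)\ge d_{\rm in}(i)$, define
$$M=\operatorname{diag}\{2+\bar D_{\rm in}(i)\}^{-1}\big(L+\operatorname{diag}\{\iota_i\}\big).$$
With $\tilde x_i=x_i-x_r$, the signal available to agent $i$ is, as in [6],

$$
\bar\zeta_i=\frac{\sum_j a_{ij}(y_i-y_j)+\iota_i(y_i-y_r)}{2+\bar D_{\rm in}(i)}=\sum_jM_{ij}C\tilde x_j. \tag{2}
$$

**Definition 2.** $\mathbb G^N_{\mathcal S}$ is the set of graphs on $N$ nodes in which every node can be reached from $\mathcal S$ along a directed path.

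The matrix $\bar D=I-M$ is nonnegative. Its row sums are at most one, and they are less than one on $\mathcal S$. For a graph in $\mathbb G^N_{\mathcal S}$ this gives $\bar D^N\mathbf 1<\mathbf 1$. Hence $\bar D$ is Schur stable and
$$\pi:=M^{-1}\mathbf 1=\sum_{k\ge0}\bar D^k\mathbf 1\ge\mathbf 1 .$$
The proofs use the norm $\|z\|_\pi=\max_i|z_i|/\pi_i$ on $\mathbb R^N$.

**Problem 1.** The **scalable global regulated state synchronization problem without additional information exchange** asks for a linear protocol

$$
\chi_i(t+1)=A_c(t)\chi_i(t)+B_c(t)\bar\zeta_i(t),\qquad u_i(t)=K_c(t)\chi_i(t), \tag{3}
$$

with bounded coefficients determined by $(A,B,C)$ alone, that has the following property. For all $N$ and $\mathcal S$, all graphs in $\mathbb G^N_{\mathcal S}$, all bounds $\bar D_{\rm in}(i)$ and all admissible actuators, the equilibrium $(\tilde x,\chi)=0$ is Lyapunov stable for initial time $0$ and attracts every solution. In particular, $x_i(t)-x_r(t)\to0$ for all initial conditions.

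**Remark 1.** Unlike the protocols of [5]–[8], protocol (3) does not contain the saturation, and $\bar\zeta_i$ is its only input.

## III. Scale-free protocol design

### A. Double-integrator case

Let $n=2m$ and
$$A=\begin{pmatrix}I&I\\0&I\end{pmatrix},\qquad B=\begin{pmatrix}0\\I\end{pmatrix},\qquad C=\begin{pmatrix}I&0\end{pmatrix}.$$
Full-state coupling is covered by discarding the velocity measurement.

> **Protocol 1.** Choose $k_1,k_2\in(0,1]$ and set
> $$\chi_{i1}(t+1)=\bar\zeta_i(t),\qquad \chi_{i2}(t+1)=\chi_{i1}(t),$$
> $$u_i(t)=\begin{cases}-k_2\big(\chi_{i1}(t)-\chi_{i2}(t)\big),&t\equiv0\pmod 3,\\ -k_1\chi_{i1}(t),&t\equiv1\pmod 3,\\ \phantom{-}k_1\chi_{i2}(t),&t\equiv2\pmod 3.\end{cases}$$

**Remark 2.** This protocol has order $2m$. The partial-state protocol of [6] has order $4m$ and transmits $3m$ additional signals.

**Theorem 1.** *For double-integrator agents and any $k_1,k_2\in(0,1]$, Protocol 1 solves Problem 1. Every solution converges exponentially.*

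The proof rests on two lemmas, which also serve the general case.

**Lemma 1.** *Given an integer $\nu\ge1$, $b>0$ and $c\in(0,1]$, there is $\eta^*>0$ with the following property. Let nonnegative sequences $V_1,\dots,V_\nu$ satisfy*

$$
V_\alpha(k+1)\le V_\alpha-c\min(V_\alpha,1)+b\sum_{\beta<\alpha}V_\beta+\eta_k\sum_{\beta=1}^\nu\min(V_\beta,1)+\delta_k, \tag{4}
$$

*with the right side evaluated at $k$. Here $\eta_k,\delta_k\ge0$, $\eta_k\le\eta^*$ for large $k$, and $\delta_k\to0$ geometrically. Then all $V_\alpha$ tend to zero geometrically. If $\delta_k\equiv0$, then*
$$\max_\alpha V_\alpha(k)\le\gamma(1-c/2)^k\max_\alpha V_\alpha(0)$$
*for some $\gamma$, and one $\gamma$ serves for all sufficiently small initial values.*

*Proof.* Suppose first that $W\ge0$ satisfies
$$W(k+1)\le W(k)-c\min(W(k),1)+d_k,\qquad\limsup d_k<c\epsilon,$$
where $0<\epsilon\le1$. For large $k$, the sequence $W$ drops by a fixed amount whenever $W\ge\epsilon$. It also cannot leave $[0,\epsilon]$, because $s-c\min(s,1)$ is nondecreasing. So $W\le\epsilon$ eventually.

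Choose $\theta\in(0,1)$ with $b\sum_{j\ge1}\theta^j\le c/4$, and put $\eta^*=c\theta^\nu/(4\nu)$. We claim that $V_\alpha\le\theta^{\nu-\alpha}$ eventually. If this holds for all $\beta<\alpha$, the sum of the last three terms of (4) has upper limit at most $(c/2)\theta^{\nu-\alpha}$. The first paragraph then gives the claim for $\alpha$, and induction gives it for all indices.

Let $Y=\sum_\alpha\theta^\alpha V_\alpha$. Whenever all $V_\alpha(k)\le1$ and $\eta_k\le\eta^*$, inequality (4) yields
$$Y(k+1)\le\Big(1-c+\frac c4+\frac c4\Big)Y(k)+\nu\delta_k .$$
This proves geometric convergence.

Finally let $\delta_k\equiv0$, and let $\eta_k\le\eta^*$ for $k\ge k_0$. By (4), $Y(k)$ is at most a fixed multiple of $Y(0)$ for $k\le k_0$. For small initial values we therefore have $Y(k_0)\le\theta^\nu$, and the contraction applies at every step from $k_0$ on. ∎

**Lemma 2.** *Fix a graph in $\mathbb G^N_{\mathcal S}$, and let $z_i(k)\in\mathbb R^\nu$ satisfy*

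$$
z_i(k+1)=\Lambda_k\Big[z_i(k)-(\Gamma_k+E_k)\,\phi_i\Big(\sum_jM_{ij}z_j(k)\Big)\Big], \tag{5}
$$

*where $\phi_i$ applies an admissible function to each coordinate. Assume that $\Lambda_k$ and $\Gamma_k$ are bounded and lower triangular, with diagonal entries in $[0,1]$ and equal to $1$, respectively. Assume also that $E_k\to0$.*

*Then there is $\rho<1$ such that every solution satisfies $\|z(k)\|\le\gamma\rho^k\|z(0)\|$ for some $\gamma$. One $\gamma$ serves for all sufficiently small $z(0)$.*

*Proof.* We begin with one coordinate. Let $\varphi_1,\dots,\varphi_N$ be admissible with a common constant $c_0$. For $z\in\mathbb R^N$ put
$$V=\|z\|_\pi,\qquad w=Mz,\qquad z_i'=z_i-\varphi_i(w_i).$$
The vector $g=V\pi-z$ is nonnegative and $w=V\mathbf 1-g+\bar Dg$. Hence $g_i+w_i\ge V$. Moreover,
$$V\pi_i-z'_i=g_i+\varphi_i(w_i).$$
If $w_i\le0$, the right side is at least $g_i+w_i\ge V$. If $w_i>0$, it is at least $c_0(g_i+\min(w_i,1))\ge c_0\min(V,1)$. The same reasoning applies to $-z$, so

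$$
\|z'\|_\pi\le V-c\min(V,1),\qquad c=c_0/\max_i\pi_i. \tag{6}
$$

Now let $V_\alpha(k)$ be the $\pi$-norm of the vector formed by the $\alpha$th coordinates of $z_1(k),\dots,z_N(k)$. Row $\alpha$ of (5) has three parts. The first is an update as in (6), multiplied by a number in $[0,1]$. The second involves only coordinates $\beta<\alpha$ and is bounded by $b\sum_{\beta<\alpha}V_\beta$ for a constant $b$. The third comes from $E_k$ and is $O(\|E_k\|)\sum_\beta\min(V_\beta,1)$, since an admissible function is $O(\min(|s|,1))$. Thus (4) holds with $\eta_k\to0$ and $\delta_k=0$, and Lemma 1 applies. ∎

*The proof of Theorem 1.* Write $\tilde x_i=(p_i,v_i)$. The inputs at times $3k+1$ and $3k+2$ are $-k_1\bar\zeta_i(3k)$ and $k_1\bar\zeta_i(3k)$. Since $\sigma_i$ is odd, $v_i(3k+3)=v_i(3k+1)$. Therefore
$$\chi_{i1}(3k+3)-\chi_{i2}(3k+3)=\bar\zeta_i(3k+2)-\bar\zeta_i(3k+1)=\sum_jM_{ij}v_j(3k+3).$$

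For $k\ge1$ put
$$r_i=\sigma_i\Big(k_2\sum_jM_{ij}v_j(3k)\Big),\qquad s_i=\sigma_i\Big(k_1\sum_jM_{ij}p_j(3k)\Big).$$
The actuator outputs over one period are $-r_i,-s_i,s_i$. Consequently,

$$
\begin{aligned}
v_i(3k+3)&=v_i(3k)-r_i,\\
p_i(3k+3)&=p_i(3k)-s_i+3v_i(3k)-2r_i .
\end{aligned}\tag{7}
$$

The functions $s\mapsto\varphi(k_1s)$ and $s\mapsto\varphi(k_2s)$ are admissible whenever $\varphi$ is. So (7) is (5) with
$$z_i=\begin{pmatrix}v_i\\p_i\end{pmatrix},\quad\Lambda_k=\begin{pmatrix}I&0\\3I&I\end{pmatrix},\quad\Gamma_k=\begin{pmatrix}I&0\\-I&I\end{pmatrix},\quad E_k=0 .$$
Lemma 2 applies from time $3$ on. Since $|\varphi(s)|\le|s|$, the states up to time $3$ are linearly bounded by the initial state. For $k\ge1$ and $3k<t\le3k+3$, both $\tilde x(t)$ and $\chi(t)$ are $O(\|\tilde x(3k)\|)$. Stability and exponential convergence follow. ∎

### B. General case

We now allow arbitrary $(A,B,C)$ subject to the following condition.

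**Assumption 1.** $(A,B)$ is stabilizable, $(A,C)$ is detectable, and all eigenvalues of $A$ lie in the closed unit disk.

The design needs three preparations.

*The unit-circle part.* Choose coordinates in which $A=\operatorname{diag}(A_0,A_s)$, where $A_0\in\mathbb R^{\nu\times\nu}$ has all eigenvalues on the unit circle and $A_s$ is Schur stable. If $\nu=0$ we take $u_i=0$, so assume $\nu\ge1$. Let $\Pi=(I_\nu\;\;0)$ and $B_0=\Pi B$. Stabilizability makes $(A_0,B_0)$ controllable. Detectability places the unobservable subspace inside $\ker\Pi$, so there are matrices $R_s$ with

$$
\sum_{s=0}^{n-1}R_sCA^s=\Pi. \tag{8}
$$

*A graded basis.* By the Jordan decomposition, $A_0=Ue^Q$ with real commuting matrices $U$ and $Q$. Here $Q$ is nilpotent, and $U$ is diagonalizable over $\mathbb C$ with eigenvalues of modulus one. We measure $U^t-I$ in a norm for which $U$ is an isometry.

In each eigenspace of $U$, choose a basis of Jordan chains $v,Qv,Q^2v,\dots$. Take the chains real for real eigenvalues and conjugate for conjugate eigenvalues. Let $X_d$ consist of the real vectors in the span of all the $Q^dv$. Then
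$$\mathbb R^\nu=X_0\oplus\dots\oplus X_{r-1},\qquad UX_d=X_d,\qquad QX_d=X_{d+1},\qquad X_r=0 .$$
Let $P_0$ be the projection onto $X_0$ along the other summands, and let $\Delta(q)$ act on $X_d$ as multiplication by $q^{-d}$. Then $\Delta(q)$ commutes with $U$, is bounded for $q\ge1$, and satisfies

$$
\Delta(q)e^{tQ}=e^{tQ/q}\Delta(q). \tag{9}
$$

The vectors $A_0^{-l-1}B_0\mathbf e_j$ with $0\le l<n$ and $1\le j\le m$ span $\mathbb R^\nu$. Their images under $Q^dP_0$ therefore span $X_d$. Hence there are triples $(d_\alpha,l_\alpha,j_\alpha)$ with $d_1\le\dots\le d_\nu$ for which the vectors
$$f_\alpha=2^{d_\alpha(d_\alpha-1)/2}\,Q^{d_\alpha}P_0\,g_\alpha\in X_{d_\alpha},\qquad g_\alpha=A_0^{-l_\alpha-1}B_0\mathbf e_{j_\alpha},$$
form a basis $f_1,\dots,f_\nu$. From now on, coordinates in $\mathbb R^\nu$ refer to this basis. In particular, $Q$ is strictly lower triangular and $\Delta(q)$ is diagonal.

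*The schedule.* Put
$$h_\alpha=1+\sum_{\beta<\alpha}2^{d_\beta},\qquad H=1+\sum_{\beta=1}^\nu2^{d_\beta}.$$
Choose integers $q_k$ with $q_0\ge2n+2$ and $q_k\le q_{k+1}\le q_k+1$, in one of two ways:

- **(a)** $q_k\to\infty$, as slowly as desired.
- **(b)** $q_k\equiv q$ with $U^q=I$. This is possible when all eigenvalues of $A_0$ are roots of unity.

Let $T_0=0$ and $T_{k+1}=T_k+Hq_k$. For $0\le h<H$, let $\tau_{k,h}$ be the first integer that minimizes $\|U^t-I\|$ over the interval
$$[\,T_k+hq_k,\;T_k+hq_k+\sqrt{q_k}\,].$$
Write $t_k=\tau_{k,0}$, so that $t_0=0$, and call $[t_k,t_{k+1})$ the $k$th *frame*. Consecutive times $\tau_{k,h}$ differ by at least $q_k-\sqrt{q_k}>n$, and $t_{k+1}-t_k\le(H+1)q_k$.

Finally, let $\varepsilon_s$ be $+1$ or $-1$ according as the binary digit sum of $s$ is even or odd. These Prouhet–Thue–Morse signs satisfy

$$
\sum_{s=0}^{2^d-1}\varepsilon_sx^s=\prod_{j=0}^{d-1}\big(1-x^{2^j}\big). \tag{10}
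$$

> **Protocol 2.** The state $\chi_i\in\mathbb R^\nu$ obeys (3). Take $A_c(t)=0$ at the times $t_k$ and $A_c(t)=I$ otherwise. Take
> $$B_c(t_k+s)=\Delta(q_k)U^{-t_k}R_s,\qquad 0\le s<n,$$
> and $B_c(t)=0$ otherwise. For $1\le\alpha\le\nu$ and $0\le s<2^{d_\alpha}$, apply
> $$u_i(t)=-\varepsilon_s\,\chi_{i\alpha}(t)\,\mathbf e_{j_\alpha}\quad\text{at }t=\tau_{k,h_\alpha+s}+l_\alpha, \tag{11}$$
> where $\chi_{i\alpha}$ is the $\alpha$th coordinate of $\chi_i$. At all other times $u_i(t)=0$.

**Theorem 2.** *Problem 1 is solvable if and only if Assumption 1 holds. In that case Protocol 2, whose order is at most $n$, is a solution, and*
$$\|x_i(t)-x_r(t)\|=O\big(e^{-\mu t/q_t}\big)$$
*along every trajectory, for some $\mu>0$ that may depend on the network and the actuators. If all unit-circle eigenvalues of $A$ are roots of unity, choice (b) gives a periodic protocol and exponential convergence.*

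Choice (a) relies on a standard recurrence property.

**Lemma 3.** *For every $\epsilon>0$ there is $\ell$ such that each interval $[a,a+2\ell]$ with $a\in\mathbb Z$ contains an integer $t$ with $\|U^t-I\|<\epsilon$.*

*Proof.* The set $\{U^t:t\in\mathbb Z\}$ is bounded. Hence, for some $\ell$, the powers $U^s$ with $|s|\le\ell$ form an $\epsilon$-net of it. Choose such an $s$ with $\|U^{a+\ell}-U^s\|<\epsilon$, and take $t=a+\ell-s$. ∎

*The proof of Theorem 2.* For necessity take $N=1$. An uncontrollable mode of modulus at least one does not decay. If $\ell A=\lambda\ell$ with $\ell\ne0$ and $|\lambda|>1$, boundedness of the actuator gives
$$|\ell\tilde x(t+1)|\ge|\lambda|\,|\ell\tilde x(t)|-\text{const},$$
so solutions with large $|\ell\tilde x(0)|$ diverge. If $(A,C)$ is not detectable, take two initial states that differ by an unobservable vector $\xi$ with $A^t\xi\not\to0$. They generate the same measurements and inputs, so the two errors cannot both vanish. These arguments apply to every causal protocol.

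Sufficiency takes three steps. The coefficients of Protocol 2 are bounded, and under (b) they have period $Hq$.

*Step 1: the map over one frame.* Define
$$z_i(k)=\Delta(q_k)U^{-t_k}\Pi\tilde x_i(t_k),\qquad w_i(k)=\sum_jM_{ij}z_j(k).$$
All inputs vanish on $[t_k,t_k+n-1]$. Hence
$$\bar\zeta_i(t_k+s)=CA^s\sum_jM_{ij}\tilde x_j(t_k),\qquad0\le s<n .$$
By (8), $\chi_i(t)=w_i(k)$ for $t_k+n\le t\le t_{k+1}$.

The pulses (11) occur at distinct times in $[t_k+n,t_{k+1})$. Write $\tau=\tau_{k,h_\alpha+s}$. Because the actuator is odd, the corresponding pulse contributes
$$-\varepsilon_s\,A_0^{t_{k+1}-\tau}g_\alpha\;\varphi_{ij_\alpha}(w_{i\alpha}(k))$$
to $\Pi\tilde x_i(t_{k+1})$. Add these terms to the free motion, multiply by $\Delta(q_{k+1})U^{-t_{k+1}}$, and use (9). The result is

$$
z_i(k+1)=\Lambda_k\Big[z_i(k)-\sum_\alpha\gamma_\alpha(k)\,\varphi_{ij_\alpha}(w_{i\alpha}(k))\Big], \tag{12}
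$$

where
$$\Lambda_k=\Delta(q_{k+1})\Delta(q_k)^{-1}e^{(t_{k+1}-t_k)Q/q_k},$$
$$\gamma_\alpha(k)=\sum_{s=0}^{2^{d_\alpha}-1}\varepsilon_s\,U^{-\tau_{k,h_\alpha+s}}\,e^{-(\tau_{k,h_\alpha+s}-t_k)Q/q_k}\,\Delta(q_k)g_\alpha .$$
The matrices $\Lambda_k$ are bounded and lower triangular. Their diagonal entries are $(q_k/q_{k+1})^{d_\alpha}\in(0,1]$.

*Step 2: triangular structure.* Using (10), define

$$
\gamma^0_\alpha(q)=\sum_s\varepsilon_se^{-(h_\alpha+s)Q}\Delta(q)g_\alpha=e^{-h_\alpha Q}\prod_{j=0}^{d_\alpha-1}\big(I-e^{-2^jQ}\big)\,\Delta(q)g_\alpha . \tag{13}
$$

The matrix in front of $\Delta(q)g_\alpha$ is a polynomial in $Q$ whose lowest term is $2^{d_\alpha(d_\alpha-1)/2}Q^{d_\alpha}$. The $X_0$-component of $\Delta(q)g_\alpha$ is $P_0g_\alpha$. Hence

$$
\gamma_\alpha^0(q)\in f_\alpha+\bigoplus_{d>d_\alpha}X_d . \tag{14}
$$

The matrix $\Gamma_k$ with columns $\gamma^0_\alpha(q_k)$ is therefore lower triangular with unit diagonal. It is also bounded in $k$.

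Let $E_k$ have the columns $\gamma_\alpha(k)-\gamma_\alpha^0(q_k)$. Under (b), $\tau_{k,h}=(kH+h)q$, so $E_k=0$. Under (a), Lemma 3 gives $U^{\tau_{k,h}}\to I$, while
$$\big|(\tau_{k,h}-t_k)/q_k-h\big|\le q_k^{-1/2}\to0 .$$
So $E_k\to0$. In both cases (12) has the form (5), and Lemma 2 gives $\|z(k)\|\le\gamma\rho^k\|z(0)\|$.

*Step 3: the remaining times and states.* In frame $k$ each agent applies $H-1$ pulses of size $O(\|z(k)\|)$. The matrix $\Delta(q_k)^{-1}$ and the powers of $A_0$ within a frame are $O(q_k^{r-1})$. Hence $\Pi\tilde x_i(t)=O(q_k^{2r}\|z(k)\|)$ throughout the frame. This decays geometrically in $k$, because $q_k\le q_0+k$.

The Schur stable part is driven by inputs that decay geometrically in $k$. Every frame contains at least one time step, so this part also decays geometrically in $k$. So does $\chi_i(t)$, which for $t_k<t\le t_{k+1}$ is a combination of at most $n$ measurements from frame $k$ with bounded coefficients.

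For small initial states all these bounds are linear in the initial state, which gives Lyapunov stability. Finally, a time $t$ in frame $k$ satisfies $k\le t$, and therefore
$$t<(k+1)(H+1)q_k\le(k+1)(H+1)q_t .$$
This converts geometric decay in $k$ into the stated rate. ∎

**Remark 3.** Under (a), we do not claim stability that is uniform in the initial time. We leave open whether Problem 1 can have a periodic solution when some unit-circle eigenvalue is not a root of unity.

### C. General case with additional information exchange

Here we return to the information structure of [6]. The actuators are standard saturations $\sigma$, and agent $i$ knows $\sigma(u_i)$. Through the additional exchange it can form $\sum_jM_{ij}\xi_j$ for internal variables $\xi_j$. We keep the algebraic data of Section III-B.

Choose a $U$-invariant inner product on $\mathbb R^\nu$ in which the spaces $X_d$ are mutually orthogonal. Denote its norm by $|\cdot|$ and put $\kappa=1/\sum_\alpha|f_\alpha|^2$.

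> **Protocol 3.** Choose $F$ with $A-FC$ Schur stable, and run the observer of [6]:
> $$\hat x_i(t+1)=(A-FC)\hat x_i+B\sum_jM_{ij}\sigma(u_j)+F\bar\zeta_i,$$
> $$\bar x_i(t+1)=A\bar x_i+B\sigma(u_i)+A\hat x_i-A\sum_jM_{ij}\bar x_j .$$
> Fix an integer $q\ge n$. Agent $i$ uses the times $\tau_{k,h}=o_i+(kH+h)q$, with its own integer offset $o_i\ge0$. At $t_k=\tau_{k,0}$ it stores
> $$\chi_{i\alpha}=\kappa\,\langle f_\alpha,\Delta(q)\Pi\bar x_i(t_k)\rangle,\qquad1\le\alpha\le\nu .$$
> It then applies the pulses (11), and zero input at all other times.

**Theorem 3.** *Let Assumption 1 hold and let all actuators be standard saturations. There is $\epsilon>0$, determined by the agent model alone, with the following property. For every $q\ge n$ with $\|U^q-I\|\le\epsilon$, the $Hq$-periodic Protocol 3 makes $x_i(t)-x_r(t)$ tend to zero exponentially. This holds for all $N$, all graphs in $\mathbb G^N_{\mathcal S}$, all offsets and all initial conditions.*

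Such $q$ exist by Lemma 3. Assumption 1 is again necessary, by the argument given for Theorem 2.

*The proof of Theorem 3.* The stacked errors $e=\tilde x-\bar x$ and $\bar e=(M\otimes I)\tilde x-\hat x$ satisfy
$$e(t+1)=(\bar D\otimes A)e+(I\otimes A)\bar e,\qquad\bar e(t+1)=\big(I\otimes(A-FC)\big)\bar e .$$
Both $\bar D\otimes A$ and $A-FC$ are Schur stable. Hence $e\to0$ exponentially for any inputs, and we may treat each agent separately.

Fix $i$ and put $z(k)=\Delta(q)\Pi\tilde x_i(t_k)$. Summing the pulses as in Step 1 gives
$$z(k+1)=U^{Hq}e^{HQ}\Big[z(k)-\sum_\alpha\gamma_\alpha\operatorname{sat}(\chi_{i\alpha})\Big],$$
$$\gamma_\alpha=\sum_s\varepsilon_sU^{-(h_\alpha+s)q}e^{-(h_\alpha+s)Q}\Delta(q)g_\alpha .$$
By (13), $\gamma_\alpha=\gamma^0_\alpha(q)+O(\epsilon)$ uniformly in $q$. Since $\operatorname{sat}$ is Lipschitz, replacing $\chi_{i\alpha}$ by $v_\alpha=\kappa\langle f_\alpha,z(k)\rangle$ causes an error that decays geometrically in $k$.

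Let $z_d$ be the $X_d$-component of $z(k)$. For $d_\alpha=d$, the number $v_\alpha$ depends only on $z_d$. Put
$$\Psi_d=z_d-\sum_{d_\alpha=d}f_\alpha\operatorname{sat}(v_\alpha).$$
The Cauchy–Schwarz inequality and $\operatorname{sat}(v)^2\le v\operatorname{sat}(v)$ give
$$|\Psi_d|^2\le|z_d|^2-\kappa^{-1}\sum_{d_\alpha=d}v_\alpha\operatorname{sat}(v_\alpha)\le|z_d|^2-2c\,|z_d|\min(|z_d|,1).$$
The second inequality holds for some $c\in(0,1]$ because these $f_\alpha$ span $X_d$. Hence $|\Psi_d|\le|z_d|-c\min(|z_d|,1)$.

By (14), the $X_d$-component of $z(k+1)$ differs from $U^{Hq}\Psi_d$ by at most
$$b\sum_{d'<d}|z_{d'}|+b\epsilon\sum_{d'}\min(|z_{d'}|,1)+\delta_k .$$
Here $\delta_k\to0$ geometrically, and $b$ and $c$ depend neither on $q$ nor on the network. Since $U$ is an isometry, the numbers $|z_0|,\dots,|z_{r-1}|$ satisfy (4) with $\eta_k=b\epsilon$.

Take $\epsilon=\eta^*/b$. Lemma 1 shows that $z(k)\to0$ geometrically. The frame length is fixed, so the inputs and $\Pi\tilde x_i(t)$ decay exponentially in $t$. The Schur stable part then does the same. ∎

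### D. Limitations of periodic protocols

We now show that Protocol 1 has the least possible period, and that its common time index cannot be dropped. Obstructions to time-invariant scale-free protocols without exchange are studied in [18], and we claim no novelty for period one.

**Theorem 4.** *Consider scalar double integrators ($n=2$, $m=1$) with standard saturation and any output matrix $C$.*

*(i) No protocol (3) of period one or two solves Problem 1, whatever its order.*

*(ii) For every periodic protocol (3), there are a network as in Problem 1 and offsets $o_i$ such that the origin is not asymptotically stable when agent $i$ evaluates its coefficients at $t+o_i$.*

*The proof of Theorem 4.* The closed loop is linear near the origin. Asymptotic stability therefore requires its linear period map to be Schur stable.

Let $W$ be row stochastic with zero diagonal. Put every node in $\mathcal S$, and take $a_{ij}=aW_{ij}$ and $\bar D_{\rm in}(i)=D$, where $D\ge a>0$. Then

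$$
M=\frac{(1+a)I-aW}{2+D}. \tag{15}
$$

We also use the one-agent network with $M=1/2$.

*(i)* Suppose that a 2-periodic protocol solves Problem 1. This includes period one. Connect one agent, with actuator output $s$, in series with the protocol driven by $C\tilde x$. Over two steps this system reads
$$\xi^+=\mathsf A\xi+\mathsf B\mathbf s,\qquad\mathbf u=\mathsf C\xi,$$
where $\mathbf s,\mathbf u\in\mathbb R^2$ collect two consecutive values of $s$ and $u$. The matrix $\mathsf A$ is block triangular, with diagonal blocks $A^2$ and $A_c(1)A_c(0)$.

After the substitution $\chi=(M\otimes I)\chi'$, the linear period map of the network is $I\otimes\mathsf A+M\otimes\mathsf{BC}$. Take for $W$ the cyclic permutation of four nodes. By (15), $\mathsf A+\lambda\mathsf{BC}$ must be Schur stable for
$$\lambda=\frac{1+a+\mathrm ia}{2+D}.$$
As $D\to\infty$, these numbers approach zero along rays whose angles fill $(0,\pi/4)$.

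Let $\mu\ge2$ be the algebraic multiplicity of the eigenvalue $1$ of $\mathsf A$. By Puiseux's theorem [19, Ch. II], each of the $\mu$ eigenvalues that tend to $1$ has the form
$$1+\beta\lambda^\gamma+o(|\lambda|^\gamma),\qquad\beta\ne0,\quad\gamma\in\mathbb Q,\quad\gamma>0,$$
and every determination of $\lambda^\gamma$ occurs. Stability requires $\operatorname{Re}(\beta\lambda^\gamma)\le0$ on each ray, for each determination. If $\gamma$ is not an integer, the determinations sum to zero. The real part would then vanish on all the rays, which is impossible. So $\gamma\ge1$, and
$$f(\lambda):=\det(I-\mathsf A-\lambda\mathsf{BC})=O(|\lambda|^\mu).$$
But $f$ is a nonzero polynomial of degree at most $\operatorname{rank}\mathsf{BC}\le2$. Hence $\mu=2$ and $f'(0)=0$.

It follows that $A_c(1)A_c(0)$ does not have the eigenvalue $1$, so $I-\mathsf A$ has corank one. Let $\xi_1$ span its kernel. Its left kernel is spanned by the row $\ell$ that reads off the velocity, and $\ell\mathsf B=(1\;\;1)$. The adjugate of $I-\mathsf A$ is a nonzero multiple of $\xi_1\ell$. By Jacobi's formula, $f'(0)=0$ therefore means $(1\;\;1)\mathsf C\xi_1=0$. Also $\mathsf C\xi_1\neq0$, since otherwise $f\equiv0$. After scaling $\xi_1$, we have
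$$\mathsf C\xi_1=\mathbf s:=(1,-1)^{\mathsf T}.$$

Since $\ell\mathsf B\mathbf s=0$, there is $\xi_0$ with $(I-\mathsf A)\xi_0=\mathsf B\mathbf s$. The period map of the one-agent network is
$$\xi\mapsto\mathsf A\xi+\mathsf B\operatorname{sat}\big(\tfrac12\mathsf C\xi\big).$$
For large $R$, the point $\xi_0+R\xi_1$ has saturated input $\mathbf s$ and is a fixed point. Along this solution the velocity error alternates between two different values, a contradiction.

*(ii)* Let $T$ be the period. We work with the linear closed loop. We may assume that the one-agent network is asymptotically stable, since otherwise we are done. It is then stable for every offset.

Form a *layer* of $T$ agents with offsets $0,\dots,T-1$. Given a scalar signal $w$, feed agent $i$ the measurement
$$\tfrac12C\big(\tilde x_i(t)-\varrho(t)\big),\qquad\varrho(t)=\big(w(t),\,w(t+1)-w(t)\big)^{\mathsf T}.$$
At time $t$, label the agents by $t+o_i$ modulo $T$. With this labeling the layer is a Schur stable time-invariant system. Let $G(z)$ be its transfer function from $w$ to the mean position. A measurement needs at least three steps to affect a position, so $G(\infty)=0$.

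For $w(t)=t$, the choice $\tilde x_i=\varrho$, $\chi_i=0$ is a solution with output $t$. Comparison with the steady-state response $G(1)t+G'(1)$ gives $G(1)=1$ and $G'(1)=0$. Thus
$$G(z)=1+\beta(z-1)^j+\cdots,\qquad\beta\ne0,\quad j\ge2 .$$
Since $j\ge2$, some direction with $\operatorname{Re}(z-1)>0$ has $\operatorname{Re}(\beta(z-1)^j)>0$. So there is $z$ with $|z|>1$ and $|G(z)|>1$. By the open mapping theorem, we may also arrange that $\omega=\gamma G(z)$ is a root of unity for some $\gamma\in(0,1)$.

Choose $J\ge2$ with $\omega^J=1$ and place $J$ layers in a ring. Let $W_{ij}=1/T$ when $j$ lies in the layer preceding that of $i$, and $W_{ij}=0$ otherwise. With $a=\gamma/(1-\gamma)$ and $D=2a$, formula (15) gives $M=\frac12(I-\gamma W)$. Each layer is then driven by $\gamma$ times the mean position of the preceding layer. The linear network therefore has a complex solution in which layer $l$ has mean position $\omega^lz^t$. This solution is unbounded, so the period map is not Schur stable. ∎

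## IV. Numerical examples

Both examples use standard saturations and are computed exactly.

### Case I: double integrators on a 3-agent graph

Take the first graph of [6], with $a_{21}=a_{32}=1$ and $\mathcal S=\{1\}$. Let $\bar D_{\rm in}(i)=1$ and $k_1=k_2=1$. Then
$$M=\frac13\begin{pmatrix}1&0&0\\-1&1&0\\0&-1&1\end{pmatrix},\qquad\pi=(3,6,9)^{\mathsf T}.$$
By (6), from time $3$ on, $\|v\|_\pi$ falls by at least $1/9$ per period as long as it exceeds one. Once the actuators leave saturation, the only eigenvalue of the map (7) is $2/3$.

### Case II: triple integrators on an arbitrary graph

Let the error dynamics be $p^+=p+v$, $v^+=v+a$, $a^+=a+\operatorname{sat}(u)$, with position output. Here the pulses can be packed into a period of ten steps. Counting time modulo ten, each agent forms
$$\hat p=\bar\zeta(0),\qquad\hat v=\bar\zeta(1)-\bar\zeta(0),\qquad\hat a=\bar\zeta(2)-2\bar\zeta(1)+\bar\zeta(0),$$
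and applies the inputs
$$0,\;0,\;0,\;-\hat a,\;-\hat v,\;\hat v,\;-\tfrac12\hat p,\;\tfrac12\hat p,\;\tfrac12\hat p,\;-\tfrac12\hat p .$$
Over one period, the stacked errors are mapped as follows:
$$
\begin{aligned}
a&\mapsto a-\operatorname{sat}(Ma),\\
v&\mapsto v-\operatorname{sat}(Mv)+10a-6\operatorname{sat}(Ma),\\
p&\mapsto p-2\operatorname{sat}(\tfrac12Mp)+10v+45a-4\operatorname{sat}(Mv)-15\operatorname{sat}(Ma).
\end{aligned}
$$
The function $2\operatorname{sat}(s/2)$ is admissible, so Lemma 2 applies. This single linear protocol achieves global regulated state synchronization of saturated triple integrators for every $N$ and every graph in $\mathbb G^N_{\mathcal S}$.
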